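# Inverse Power Flow in Mesh Networks: How Many Lines Can One Meter Identify?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inverse power flow problem with hidden nodes asks for the admittance matrix of a network given its Kron reduction. This paper proves a limit on solving it from inexact data. Consider a connected single-phase or multi-phase network with $E$ resistive-inductive lines, $M$ measured buses, zero injection at the other buses, and no $K_h$ minor. We show that its line admittances can be rescaled in two ways that differ by a factor of two on 90% of the lines, yet have Kron reductions that agree to relative error $c^{-1}e^{-cE/M}$. The constant $c$ depends only on $h$, the number of phases and a passivity margin, and does so polynomially. It is independent of the meter placement, the node degrees and the magnitudes of the admittances. Consequently, a planar grid cannot be identified from polynomially many snapshots at polynomial signal-to-noise ratio unless $M=\Omega(E/\log E)$. Planar lattices attain the exponent $E/M$ up to a constant factor, and a network of crossing feeders shows that a polynomial dependence on $h$ is unavoidable.

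**Index Terms.** Inverse power flow problem, Kron reduction, hidden nodes, graph minors, ill-posedness.

## I. Introduction

State estimation, control and event detection all rely on a model of the grid, but only some buses are metered. Yuan, Low, Ardakanian and Tomlin [1] formulated the inverse power flow (IPF) problem of inferring the admittance matrix from phasor measurements. They showed that sufficiently rich measurements determine a Kron-reduced matrix. They also showed that this matrix determines a radial network whose hidden nodes have degree at least three.

A radial network of this kind with $M$ measured buses has at most $2M-3$ lines. Mesh networks appear to offer much more. The Kron reduction has on the order of $M^2$ entries, and some planar networks with that many lines are determined by it [5], [6]. It is therefore natural to hope that a large mesh grid can be identified with few meters, provided they are well placed and enough data are averaged. This joins two questions left open in [1]: identification with few measured nodes, and sensitivity to measurement errors.

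We show that this hope fails unless the graph has a large complete minor. Suppose that the $E$ lines are resistive and inductive, the hidden nodes have zero injection, and the graph has no $K_h$ minor. Then identification from data of small relative accuracy $\varepsilon$ requires
$$E\ \le\ h^{O(1)}\,M\log(1/\varepsilon),$$
with the number of phases and the passivity margin held fixed. Every graph satisfies the hypothesis for some $h$, and planar graphs satisfy it for $h=5$. In a planar grid, each meter thus identifies at most a bounded number of lines per digit of accuracy. Theorem 1 gives the precise statement. It has three consequences when $E/M$ is large.

*1) Parameter estimation* is exponentially ill-conditioned in $E/M$ at every admissible choice of admittances, even if the topology is known.

*2) Topology detection* is equally ill-conditioned if a small fraction of the admittances is uncertain. There are two almost indistinguishable networks for which the number of lines with different service status is nearly the number of independent loops, or more.

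*3) Data collection* requires exponentially many noisy snapshots in $E/M$, even with active and adaptive probing.

Section II discusses related work. Section III formulates the problem and reduces it to a local low-rank property. Section IV establishes that property and proves the main theorem. Section V gives examples showing that the bound has the right form, and Section VI concludes.

## II. Related Work

Radial networks with hidden nodes are identified in [1], in its multi-phase extension [2], and in [3] from end-user data under a linearized model. Data requirements for fully measured networks are studied in [4].

For mesh networks with hidden nodes, the classical results concern exact data. Rectangular lattices are treated in [5], and planar resistor networks measured on a single face in [6], [7]. Generic solvability on a known graph is studied in [8], and higher-dimensional lattices in [9]. The poor conditioning of large instances is familiar from numerical work [10].

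The results closest to ours concern the continuous Calderón problem. Mandache [11] proved exponential instability, and Rondi [12] obtained a finite-dimensional version. Koch, Rüland and Salo [13] extended instability to rough coefficients by iterating a small gain of regularity, an idea also used by Bebendorf and Hackbusch [14]. These arguments use a uniformly elliptic operator on a fixed domain, measured on its boundary. A grid has no given geometry, its meters may lie anywhere, and its admittances are complex matrices of arbitrary magnitude. We know of no published instability bound in this generality.

The proof borrows several further ideas:

- Maximum-weight spanning forests on small pieces come from Vaidya's preconditioners [15].
- Spreading vertex weights come from Biswal, Lee and Rao [16] and Kelner, Lee, Price and Teng [17].
- The comparison of determinants on nested regions follows Li's bound for harmonic functions of polynomial growth [18].
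- The use of the Borsuk–Ulam theorem follows Hobby and Rice [19].

The main new step is Proposition 2. It separates a spanning backbone instead of the network itself, and obtains an energy inequality whose constants do not depend on the magnitudes of the admittances.

## III. IPF with Inexact Measurements

### A. Problem formulation

The network is a graph $\mathcal G=(\mathcal N,\mathcal E)$ with $N$ nodes and $E$ lines. Parallel lines are allowed. There are $M\ge2$ measured nodes, and the rest are hidden. Each node has $p$ phases. Line $e$ has a nonzero symmetric admittance $y_e\in\mathbb C^{p\times p}$, and its *weight* is $w_e=\|y_e\|$. Norms are Euclidean or spectral unless marked otherwise.

**Assumption 1.**

- 1.1 The graph is connected, hidden nodes have zero injection, and there are no shunt elements.
- 1.2 For some $\gamma\in(0,1]$, we have $\operatorname{Re}(e^{\mathbf i\pi/4}x^Hy_ex)\ge\gamma w_e\|x\|^2$ for all $e$ and all $x\in\mathbb C^p$.
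- 1.3 The graph has no $K_h$ minor, where $h\ge5$.

Single-phase lines with nonnegative resistance and reactance, as in [1], satisfy Assumption 1.2 with $\gamma=1/\sqrt2$. Assumption 1 is in force throughout Sections III and IV.

**Remark 1.** Shunts that satisfy Assumption 1.2 can be treated as lines to a measured ground node. This increases $M$ and $h$ by one.

Orient the lines. For a voltage vector $u$ and a line $e$ from $x$ to $x'$, put $(Du)_e=\sqrt{w_e}\,(u(x)-u(x'))$. With $A=\operatorname{diag}(y_e/w_e)$, the admittance matrix is $Y=D^TAD$. Here $D$ is real, $A$ is symmetric, and $\|A\|\le1$. We write $z_R$ for the restriction of $z$ to a set $R$ of lines.

Partition $Y$ into measured (1) and hidden (2) blocks. Assumptions 1.1 and 1.2 make $Y_{22}$ invertible. The measured currents and voltages satisfy $I=\bar YV$, where
$$\bar Y=Y_{11}-Y_{12}Y_{22}^{-1}Y_{12}^T .$$
Let $S(V)=|V^H\bar YV|$ be the apparent power absorbed by the network. If $u$ is the network state with measured voltages $V$, then $V^H\bar YV=(Du)^HA\,Du$. Therefore
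$$\gamma\|Du\|^2\le S(V)\le\|\bar Y\|\,\|V\|^2. \tag{1}$$

Fix relative changes $a\in[-1,1]^{\mathcal E}$. A *splitting of $a$* is a pair $t^+,t^-\in[0,1]^{\mathcal E}$. It defines two networks with admittances
$$y_e^\pm=(1+t_e^\pm a_e)\,y_e$$
and Kron reductions $\bar Y^\pm$. A line is *exceptional* if $\{t_e^+,t_e^-\}\ne\{0,1\}$. Every other line undergoes its full change in exactly one of the two networks. We seek a splitting with few exceptional lines and $\bar Y^+\approx\bar Y^-$.

### B. Indistinguishable networks from low-rank blocks

Call $u$ *source-free on* $R\subseteq\mathcal E$ if $(Yu)(x)=0$ at every hidden node $x$ all of whose lines belong to $R$. A pair $F\subseteq R$ is an *$\varepsilon$-block of rank $m$* if there is an $m$-dimensional subspace $U\subseteq(\mathbb C^p)^F$ such that
$$\operatorname{dist}\big((Du)_F,U\big)\le\varepsilon\|(Du)_R\|$$
for every $u$ that is source-free on $R$. Blocks are *disjoint* if their sets $R$ are disjoint.

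**Proposition 1.** *Let $(F_i,R_i)$ be disjoint $\varepsilon$-blocks of ranks $m_i$. Let $B\subseteq\mathcal E$ satisfy $\|Du\|^2\le\kappa\|(Du)_B\|^2$ for all $u$. Then every $a\in[-1,1]^{\mathcal E}$ with $a_e\ge-1/2$ on $B$ has a splitting with at most*
$$E-\sum_i|F_i|+\sum_i m_i(m_i+1)$$
*exceptional lines such that, for all $V,V'$,*
$$|V'^T(\bar Y^+-\bar Y^-)V|\le432\,\kappa^3\gamma^{-6}\,\varepsilon\,\|a\|_\infty\sqrt{S(V)S(V')}.$$

*Proof.* **Perturbed states.** Let $\Delta=\operatorname{diag}(t_ea_ey_e/w_e)$ with $t\in[0,1]^{\mathcal E}$. Every $z$ in the range of $D$ satisfies
$$\operatorname{Re}\big(e^{\mathbf i\pi/4}z^H(A+\Delta)z\big)\ge\tfrac\gamma2\|z_B\|^2\ge\tfrac{\gamma}{2\kappa}\|z\|^2 .$$
Let $D_2$ consist of the hidden columns of $D$. It follows that the symmetric matrix
$$\Pi_\Delta=D_2\big(D_2^T(A+\Delta)D_2\big)^{-1}D_2^T$$
exists and has norm at most $2\kappa/\gamma$. Similarly $\|\Pi_0\|\le1/\gamma$. The resolvent identity gives $(\mathcal I+\Pi_0\Delta)^{-1}=\mathcal I-\Pi_\Delta\Delta$, where $\mathcal I$ is the identity.

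Let $z^0$ and $z$ be the values of $Du$ in the nominal and perturbed networks for the same $V$. The equations at the hidden nodes give $z=z^0-\Pi_0\Delta z=z^0-\Pi_\Delta\Delta z^0$. By (1),
$$\|z\|\le(3\kappa/\gamma)\sqrt{S(V)/\gamma}. \tag{2}$$

**Localization.** Take $t=0$ outside $\bigcup_iF_i$, and write $\Delta=\sum_i\Delta_i$ with $\Delta_i$ supported on $F_i$. Define
$$T_i=\Delta_i-\Delta_i\Pi_{\Delta_i}\Delta_i,\qquad \xi_i=z+\Pi_0\Delta_iz .$$
The matrix $T_i$ is symmetric and supported on $F_i\times F_i$. It depends only on $t|_{F_i}$, and does so continuously. Moreover $\|T_i\|\le(3\kappa/\gamma)\|a\|_\infty$ and $T_i\xi_i=\Delta_iz$.

We also have $\xi_i=z^0-\Pi_0(\Delta-\Delta_i)z$. Thus $\xi_i=Dv$, where the hidden part of $Yv$ is $-D_2^T(\Delta-\Delta_i)z$. Since $\Delta-\Delta_i$ vanishes on $R_i$, the vector $v$ is source-free on $R_i$. Disjointness gives
$$\sum_i\|(\xi_i)_{R_i}\|^2\le2\|z\|^2+2\gamma^{-2}\sum_i\|z_{F_i}\|^2\le4\gamma^{-2}\|z\|^2. \tag{3}$$

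Now take two perturbations $\Delta^+$ and $\Delta^-$, driven by $V$ and $V'$ respectively. By symmetry of the admittance matrices,
$$V'^T(\bar Y^+-\bar Y^-)V=(z^-)^T(\Delta^+-\Delta^-)z^+=\sum_i(\xi_i^-)^T(T_i^+-T_i^-)\xi_i^+ . \tag{4}$$
For the second equality, substitute $T_i^\pm\xi_i^\pm=\Delta_i^\pm z^\pm$. The two terms $(\Delta_i^-z^-)^T\Pi_0\Delta_i^+z^+$ cancel.

**Choice of the splitting.** Fix $i$ and put $k=m_i(m_i+1)$. For $x$ on the unit sphere of $\mathbb R^{k+1}$, cut $[0,|F_i|]$ into consecutive intervals of lengths $|F_i|x_j^2$. Consider the step function that equals $\operatorname{sign}x_j$ on the $j$th interval. Its integrals over the unit intervals form a vector $\sigma(x)\in[-1,1]^{F_i}$. The map $\sigma$ is continuous and odd, and at most $k$ coordinates of $\sigma(x)$ differ from $\pm1$.

Set $t^\pm=(1\pm\sigma(x))/2$ on $F_i$. The restriction of the bilinear form $T_i^+-T_i^-$ to $U_i$ is then a continuous odd function of $x$. It takes values in the complex symmetric $m_i\times m_i$ matrices, a real space of dimension $k$. By the Borsuk–Ulam theorem it vanishes at some $x$, which we choose. This gives the stated number of exceptional lines.

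Decompose each $(\xi_i^\pm)_{F_i}$ into its orthogonal projection on $U_i$ and a remainder. The term containing both projections vanishes, so the $i$th term of (4) has modulus at most
$$2\varepsilon\,\|T_i^+-T_i^-\|\,\|(\xi_i^+)_{R_i}\|\,\|(\xi_i^-)_{R_i}\| .$$
The Cauchy–Schwarz inequality, (3) and (2) complete the proof. ∎

## IV. IPF for Mesh Networks

By Proposition 1, we need blocks with $m^2\ll|F|$. Ordinary separators give exact blocks whose rank is of order $\sqrt{|F|}$, which just fails. We gain the missing factor by separating a sparse backbone, at the cost of an exponentially small error.

Fix $\theta\in(0,1)$ and put $b=60h^{3/2}$. We write $\mathrm{poly}$ for any quantity bounded by $(ph/\gamma\theta)^C$ with $C$ an absolute constant.

### A. Decomposition of $\mathcal G$

A *subnetwork* is a set of lines together with their end nodes. When its lines are partitioned into *cells*, a node is *shared* if it belongs to more than one cell. The first lemma is a standard division in the style of [20].

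**Lemma 1.** *For $s\ge1$, a subnetwork with $n$ lines can be partitioned into cells of at most $s$ lines so that the numbers of shared nodes in the cells sum to at most $bn/\sqrt s$. If $n\ge s$, each cell has at least $s/4$ lines.*

*Proof.* By [21], a vertex-weighted $K_h$-minor-free graph on $n'$ vertices has a set of at most $h^{3/2}\sqrt{n'}$ vertices whose removal leaves components of at most half the total weight. Subdivide each line by a midpoint of weight one, which creates no $K_h$ minor. Apply this result with $n'\le3n$, and replace each midpoint in the separator by the two ends of its line. For $n\ge2$, grouping the components splits the lines into two sets of at least $n/4$ lines each, with at most $4h^{3/2}\sqrt n$ common nodes.

Repeat on every set with more than $s$ lines. The split sets with sizes in $(s(4/3)^j,s(4/3)^{j+1}]$ are pairwise disjoint. The total number of node duplications is therefore at most
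$$4h^{3/2}\frac n{\sqrt s}\sum_{j\ge0}(3/4)^{j/2}\le30h^{3/2}\frac n{\sqrt s}.$$
The sum in the statement is at most twice this number. ∎

Choose a maximum-weight spanning forest in each cell. Their union $B$ is the *backbone*. Obtain a *pruned forest* from each of these forests by repeatedly deleting unshared nodes of degree at most one. A *junction* is a shared node or a node of degree at least three in a pruned forest. A *chain* is a path in a pruned forest between two junctions with no junction in its interior.

**Lemma 2.**

1. *The ends of every line $e$ are joined, in the forest of its cell, by a path of lines of weight at least $w_e$.*
2. *On the subnetwork, $\|Du\|^2\le s^2\|(Du)_B\|^2$ for all $u$.*
3. *$|B|$ is at most the number of nodes plus $bn/\sqrt s$.*
4. *There are at most $4bn/\sqrt s$ junctions and chains in total. Every path in $B$ between junctions is a concatenation of chains.*

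*Proof.* The first assertion is the exchange property of maximum-weight forests. It gives $\|(Du)_e\|^2\le s\sum_{e'}\|(Du)_{e'}\|^2$, where $e'$ runs over that path. Summing over each cell gives the second assertion. The third follows from Lemma 1.

In a cell with $k$ shared nodes, the pruned forest has at most $k$ leaves. It therefore has at most $2k$ junctions and $2k$ chains. Finally, a path in $B$ can change cells only at a junction, and a path between junctions within one forest survives pruning. ∎

### B. Partition into regions

Given positive vertex weights $\omega$ on a graph, assign the length $\omega_z+\omega_{z'}$ to each edge $zz'$. The following lemma adapts the method of [16], [17]. It is proved in the Appendix.

**Lemma 3.** *There is an absolute constant $C$ with the following property. Let $\Gamma$ be a $K_h$-minor-free graph, let $\beta\in(0,1)$, and let $\mu$ be a probability measure on its vertices with atoms at most $\beta$. Put $\Omega=(h/\beta)^C$ and $\rho=\theta/(Ch)$. Then there are positive weights with $\|\omega\|\le\Omega$ and a random partition of the vertices such that:*

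1. *there are always at most $2/\beta$ parts $P_i$, and $\sum_i\mu(P_i)^2\le4\beta$;*
2. *each vertex is within distance $\rho$ of another part with probability at most $\theta$.*

### C. Construction of low-rank blocks

A *terminal* of a subnetwork is one of its nodes that is measured or is incident on a line outside it. Put $\chi=(b+1)/\theta$.

**Proposition 2.** *There is $n_0\le\mathrm{poly}$ such that every subnetwork with $n\ge n_0$ lines and at most $\chi\sqrt n$ terminals contains disjoint $\varepsilon$-blocks $(F_i,R_i)$ of ranks $m_i$ with*
$$\varepsilon\le e^{-\sqrt n/\mathrm{poly}},\qquad\sum_i|F_i|\ge(1-\theta)n,\qquad\sum_im_i(m_i+1)\le\theta n .$$

*Proof.* Put $\beta=\theta/(512p^2\chi^2)$, and take $\Omega,\rho$ from Lemma 3. Choose an integer $s\le\mathrm{poly}$ such that
$$\frac2\rho\Big(8\Omega\sqrt b\,s^{-1/4}+60\,\Omega^2s^{-1}\Big)\le\beta . \tag{5}$$
Put $\lambda=s^3/\sqrt n$ and $d=13s\lambda$. Choose $n_0\le\mathrm{poly}$ so that $n\ge n_0$ implies $2s/\sqrt n\le\beta$ and $8d\le\rho$. All nodes and lines below belong to the subnetwork.

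**Step 1: Regions.** Form cells of at most $s$ lines and their backbone $B$. Subdivide every line by a midpoint, which represents that line. Contract the interior of each chain, consisting of its lines and inner nodes, to one vertex. The resulting graph $\Gamma$ has no $K_h$ minor. We call its vertices *elements*. Each node or line belongs to exactly one element and inherits any value assigned to it.

Give mass $1/(2\chi\sqrt n)$ to each terminal, and spread the rest of a unit mass evenly over the lines. Every element has mass at most $2s/\sqrt n\le\beta$. Apply Lemma 3, and fix an outcome in which at most $\theta n$ lines are within distance $\rho$ of another part.

For a part $P$, let $f$ be the distance to the complement of $P$, truncated at $\rho$. Let $R$ be the set of lines in $P$, and let $F$ be the set of lines with $f=\rho$. The sets $R$ are disjoint, and the sets $F$ together contain at least $(1-\theta)n$ lines. In Steps 2–4 we fix one part.

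**Step 2: A small node set at each level.** Call an element $z$ *heavy* if $\omega_z>\lambda$. For $t\in\mathbb R$, let $Z_t$ consist of:

- (a) the terminals in $P$;
- (b) for each junction or chain $z$ with $|f(z)-t|\le2\omega_z$, that junction or one end of that chain;
- (c) for each heavy element $z$ with $|f(z)-t|\le15s\omega_z$, the nodes in $z$ and the ends of the lines in $z$.

Rule (a) contributes at most $2\chi\mu(P)\sqrt n$ nodes. Each element in rule (c) contributes at most $2s$ nodes. Let $n_t$ be the number of nodes contributed by (b) and (c). The weights of the heavy elements sum to at most $\Omega^2/\lambda$. By Lemma 2.4 and the Cauchy–Schwarz inequality,
$$\int n_t\,dt\ \le\ 4\Omega\sqrt{4bn/\sqrt s}+60s^2\,\Omega^2/\lambda\ \le\ \tfrac12\rho\beta\sqrt n, \tag{6}$$
where the last step is (5).

**Step 3: Energy decay across a level.** Let $t\ge d$. Suppose that $u$ is source-free on $R$ and vanishes on $Z_t$. We claim that
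$$\sum_{f(e)\ge t+d}\|(Du)_e\|^2\ \le\ \vartheta\sum_{f(e)>t-d}\|(Du)_e\|^2,\qquad\vartheta=\frac{s}{s+\gamma}. \tag{7}$$

Call the nodes outside $Z_t$ *free*. Let $g$ be $f-t$ clipped to $[-d,d]$. If $x$ is free and $e$ is a line at $x$, then
$$|g(x)-g(e)|\le2\lambda . \tag{8}$$
Indeed, the elements of $x$ and $e$ are equal or adjacent, so (8) is clear if neither is heavy. Otherwise let $z$ be the heavier one. Since $x$ is free, rule (c) gives $|f(z)-t|>15s\omega_z$. The value of $f$ at the other element differs by at most $2\omega_z$. Both values are therefore clipped to the same endpoint, and (8) holds.

If both ends of a chain are free, then both have $f>t$ or both have $f\le t$. Otherwise one of the two edges of $\Gamma$ joining the chain to its ends would cross level $t$. Rule (b) would then apply to the heavier endpoint of that edge. By Lemma 2.4, all junctions in one component of $B-Z_t$ lie on the same side of $t$.

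Give each free node an *anchor* in its component of $B-Z_t$. This is a nearest junction if the component has one, and otherwise a fixed node of the component. The path to the anchor lies in one cell, so it has at most $s$ lines. Let $W$ be the set of free nodes whose anchor has $f>t$. Then $W$ is a union of components of $B-Z_t$, and (8) gives
$$g(x)>-4s\lambda\quad(x\in W),\qquad g(x)\le4s\lambda\quad(x\text{ free},\ x\notin W). \tag{9}$$

By (8) and (9), every $x\in W$ and all its lines have $f>t-d\ge0$, so they lie in $P$. By rule (a), $x$ is not a terminal. Hence $(Yu)(x)=0$. Let $v$ equal $u$ on $W$ and zero elsewhere. Then
$$0=v^HYu=\sum_e(Dv)_e^HA_e(Du)_e . \tag{10}$$

Call a line *inner* if both its ends lie in $W\cup Z_t$. Call it *cut* if it joins $W$ to a free node outside $W$. We have $(Dv)_e=(Du)_e$ on inner lines, and $(Dv)_e=0$ on lines that are neither inner nor cut. By (8) and (9), every line with $g(e)=d$ is inner.

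Consider a cut line $e$ with end $x\in W$. By (8) and (9), $|g(x)|\le8s\lambda$. The ends of $e$ lie in different components of $B-Z_t$, so the path in Lemma 2.1 meets $Z_t$. Let $\pi_e$ be its portion from $x$ to the first node of $Z_t$. Since $u$ vanishes there,
$$\|(Dv)_e\|^2=w_e\|u(x)\|^2\le s\sum_{e'\in\pi_e}\|(Du)_{e'}\|^2 .$$
By (8), $e$ and all lines of $\pi_e$ satisfy $|g|\le12s\lambda<d$. Each $e'$ occurs in at most $s$ of the paths $\pi_e$, since these stay in their cells. Assumption 1.2 and the Cauchy–Schwarz inequality, applied to (10), now give
$$\gamma\sum_{g(e)=d}\|(Du)_e\|^2\le s\sum_{|g(e)|<d}\|(Du)_e\|^2 .$$
This is equivalent to (7).

**Step 4: Iteration by determinants.** Put $\ell=\lfloor\rho/(2d)\rfloor-1$, so that $\ell\ge\rho/(4d)$. Consider the levels $t_j=t_1+2d(j-1)$ for $1\le j\le\ell$, with $t_1\in[d,3d]$. They satisfy $t_\ell+d\le\rho$. Averaging over $t_1$ and using (6), we can choose $t_1$ so that
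$$\bar n:=\frac1\ell\sum_j|Z_{t_j}|\le\big(2\chi\mu(P)+\beta\big)\sqrt n .$$

Define Hermitian forms
$$Q_0(u)=\|(Du)_R\|^2,\qquad Q_j(u)=\sum_{f(e)\ge t_j+d}\|(Du)_e\|^2 .$$
Then $Q_0(u)\ge Q_1(u)\ge\dots\ge Q_\ell(u)\ge\|(Du)_F\|^2$. By (7), $Q_j\le\vartheta Q_{j-1}$ on a subspace of codimension at most $p|Z_{t_j}|$ in the space of source-free vectors.

Put $\varepsilon=\vartheta^{\ell/4}$, which is at most $e^{-\sqrt n/\mathrm{poly}}$. Let $m$ be the number of singular values greater than $\varepsilon$ of the restriction map $(Du)_R\mapsto(Du)_F$, where $u$ ranges over source-free vectors. Then $(F,R)$ is an $\varepsilon$-block of rank $m$.

There is an $m$-dimensional space of source-free vectors on which $Q_0$ is positive definite and $Q_\ell\ge\varepsilon^2Q_0$. On this space, all eigenvalues of $Q_j$ relative to $Q_{j-1}$ are at most one. By the min-max principle, at least $m-p|Z_{t_j}|$ of them are at most $\vartheta$. Therefore
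$$\vartheta^{\ell m/2}=\varepsilon^{2m}\le\frac{\det Q_\ell}{\det Q_0}=\prod_{j=1}^\ell\frac{\det Q_j}{\det Q_{j-1}}\le\vartheta^{\ell(m-p\bar n)} .$$
It follows that $m\le2p\bar n$.

**Step 5: Total rank.** By Lemma 3.1 and the choice of $\beta$,
$$\sum_im_i(m_i+1)\le16p^2n\sum_i\big(4\chi^2\mu(P_i)^2+\beta^2\big)\le16p^2(16\chi^2+2)\beta n\le\theta n .\qquad∎$$

### D. Overall bound

**Theorem 1 (Identification limit).** *There is an absolute constant $C_0$ with the following property. Suppose Assumption 1 holds, let $\theta\in(0,1)$, and put*
$$c=\Big(\frac{\gamma\theta}{ph}\Big)^{C_0},\qquad\varepsilon_*=c^{-1}e^{-cE/M}.$$
*There is a connected spanning set $B$ of at most $N+\theta E$ lines such that every $a\in[-1,1]^{\mathcal E}$ with $a_e\ge-1/2$ on $B$ has a splitting with at most $\theta E$ exceptional lines and*
$$|V'^T(\bar Y^+-\bar Y^-)V|\le\varepsilon_*\|a\|_\infty\sqrt{S(V)S(V')}\qquad\text{for all }V,V'.$$
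*In particular, $\|\bar Y^+-\bar Y^-\|\le\varepsilon_*\|a\|_\infty\|\bar Y\|$.*

*Proof.* It suffices to obtain $3\theta E$ exceptional lines and then replace $\theta$ by $\theta/3$. Let $B$ be a backbone of the whole network with cell size $(b/\theta)^2$. By Lemma 2, it is connected and spanning, has at most $N+\theta E$ lines, and satisfies the hypothesis of Proposition 1 with $\kappa\le\mathrm{poly}$. It remains to supply the blocks. Put $r=\theta(E/M)^2/(2p^2)$.

*Case 1: $r>E$.* Then $pM(pM+1)\le\theta E$. A vector that is source-free on $\mathcal E$ is determined by its measured voltages. So $(\mathcal E,\mathcal E)$ is a $0$-block of rank at most $pM$, and Proposition 1 applies.

*Case 2: $r<4n_0$.* Then $E/M\le\mathrm{poly}$. The pair $(\mathcal E,\mathcal E)$ is a $1$-block of rank zero. Proposition 1 gives the result when $C_0$ is large enough.

*Case 3: $4n_0\le r\le E$.* Use Lemma 1 to divide the network into subnetworks with between $r/4$ and $r$ lines. Since $M\le E/\sqrt r$, their terminal counts sum to at most $(b+1)E/\sqrt r$. A subnetwork with $n$ lines and $k>\chi\sqrt n$ terminals satisfies $n\le k\sqrt r/\chi$. Such subnetworks therefore contain at most $\theta E$ lines in total.

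Apply Proposition 2 to all the others. We obtain disjoint $\varepsilon$-blocks with
$$\varepsilon\le e^{-(E/M)/\mathrm{poly}},\qquad\sum_i|F_i|\ge(1-2\theta)E,\qquad\sum_im_i(m_i+1)\le\theta E .$$
Proposition 1 again gives the result. The last assertion follows from (1). ∎

**Corollary 1.** *Under the hypotheses of Theorem 1:*

1. *For each $\alpha\in(0,1]$ there are two networks on $\mathcal G$, with multipliers in $[1,1+\alpha]$, that differ by the factor $1+\alpha$ on at least $(1-\theta)E$ lines and satisfy $\|\bar Y^+-\bar Y^-\|\le\alpha\varepsilon_*\|\bar Y\|$.*
2. *There is $\delta\in[-1,1]^{\mathcal E}$, with $|\delta_e|=1$ on at least $(1-\theta)E$ lines, such that the derivative of $\bar Y$ in the direction $(\delta_ey_e)$ has norm at most $\varepsilon_*\|\bar Y\|$.*
3. *There are two connected networks with $\|\bar Y^+-\bar Y^-\|\le\varepsilon_*\|\bar Y\|$ such that at least $E-N-2\theta E$ lines are open in one and have their nominal admittance in the other. At most $\theta E$ lines take intermediate values.*

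*Proof.* For the first assertion take $a\equiv\alpha$. For the second, divide by $\alpha$ and let $\alpha\to0$ along a sequence on which $t^\pm$ converge. For the third, take $a=0$ on $B$ and $a=-1$ elsewhere. ∎

Now suppose the true admittances are $y'_e=\nu_ey_e$, where only $\nu\in[1,2]^{\mathcal E}$ is unknown. An experimenter adaptively chooses voltages with $\|V(k)\|\le1$ and observes $\bar Y'V(k)$ for $k=1,\dots,K$. Each observed entry carries independent circular complex Gaussian noise of variance $\sigma^2$.

**Corollary 2.** *Suppose Assumption 1 holds. Suppose that for every $\nu$, with probability at least $3/4$, an estimator achieves $\|\hat y_e-y_e'\|\le\|y_e'\|/4$ on at least 60% of the lines. Then, with $c$ as in Theorem 1 for $\theta=1/10$,*
$$K\,\|\bar Y\|^2/\sigma^2\ \ge\ \tfrac12\,c^2e^{2cE/M}.$$

*Proof.* Take the two networks of Corollary 1.1 with $\alpha=1$. An estimate that succeeds for both would be accurate for both on at least 20% of the lines. One of these lines has admittances $y_e$ and $2y_e$, which is impossible. The two data distributions therefore have total variation distance at least $1/2$.

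By Pinsker's inequality, their Kullback–Leibler divergence is at least $1/2$. By the chain rule, it is at most $K\varepsilon_*^2\|\bar Y\|^2/\sigma^2$. ∎

For fixed $h,p,\gamma$, if $K$ and $\|\bar Y\|/\sigma$ are polynomially bounded in $E$, then Corollary 2 forces $M=\Omega(E/\log E)$.

**Remark 2.** Both networks in Theorem 1 are perturbations of the given network, which need not itself be one of them. Corollary 1.2 is a statement at the given network.

## V. Examples

Both examples are single-phase.

### A. Planar lattices attain the exponent

Let $\mathcal L_k$ have hidden nodes $\{1,\dots,k\}^2\subset\mathbb Z^2$. Its measured nodes are their $4k$ outside neighbors, and its lines are the lattice edges with at least one hidden end. Join any number of copies in a row, with consecutive copies sharing one measured node. The result is planar, and $k/2\le E/M\le2k$. Uniqueness for resistive lattices is due to [5]; we need a quantitative form.

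**Proposition 3.** *Let $y,y'$ be admittances on this network that satisfy Assumption 1.2 and have moduli in $[1/\kappa,\kappa]$. There is $C$, depending only on $\kappa$, such that*
$$\max_e|y_e-y_e'|\le e^{CE/M}\,\|\bar Y-\bar Y'\| .$$

*Proof.* The Kron reduction of each copy can be read from the off-diagonal entries of $\bar Y$, since its row sums vanish. This amplifies errors by a factor $O(k)$, so it suffices to treat one copy. Put $\eta=\|\bar Y-\bar Y'\|$. Below, $C$ denotes constants depending only on $\kappa$.

Extend $y$ by $1$ to the remaining edges of $\mathbb Z^2$. Let $u$ satisfy the current law for $y$ at every point of $\mathbb Z^2$. Let $u'$ be the state of $(\mathcal L_k,y')$ with the same measured voltages. Fix a hidden node $x$, and let $|u|$ be the maximum modulus of $u$ on the box of radius $2k$ about $x$. We claim that
$$|u'(x)-u(x)|\le C^k\eta\,|u| . \tag{11}$$

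Move $x$ to the origin and subtract a constant so that $u(x)=0$. Define $u_1=0$ on the left cone $\{|j|\le-i\}$ and $u_1=u$ on the right cone $\{|j|\le i\}$. Put $u_1(0,-1)=0$, and determine $u_1(0,1)$ from the current law at the origin. For $j=1,2,\dots$ and $|i|\le j$, determine $u_1(i,\pm(j+1))$ from the current law at $(i,\pm j)$. Then $u_1$ satisfies the current law everywhere, and $|u_1|\le C^k|u|$.

The state $u_1'$ vanishes at the measured nodes in the left cone. Consider a hidden node in that cone. If its left neighbor is measured, the injection there is zero for $u_1$, and so has modulus at most $C^k\eta|u|$ for $u_1'$. Otherwise, the current law at the left neighbor expresses the value of $u_1'$ through values in earlier columns of the cone. Induction on columns gives $|u_1'(x)|\le C^k\eta|u|$. The mirror argument applies to $u-u_1$, which vanishes on the right cone. Adding the two bounds proves (11).

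Now let $e,e'$ be two lines at $x$. Prescribe the values $1/y_e$ and $-1/y_{e'}$ at their far ends, and zero at $x$ and its other two neighbors. These values satisfy the current law at $x$. Put zero at the remaining points of the column of $x$ and of the column to its left. Continuing column by column gives a solution $u$ on $\mathbb Z^2$ that is bounded by $C^k$ on the box of radius $3k$.

By (11), the current law for $u'$ at $x$ yields $|y_e'/y_e-y_{e'}'/y_{e'}|\le C^k\eta$. If the far end of $e$ is measured, comparing the injections there yields $|y_e'/y_e-1|\le C^k\eta$. Every line is reached from such a line in $O(k)$ steps, and $k\le2E/M$. ∎

For fixed $\gamma$ and $\kappa$, $\|\bar Y\|$ is bounded on this family. The exponent $E/M$ in Theorem 1 is therefore optimal up to a constant factor.

### B. Crossing feeders

Take $k\ge2$ horizontal and $k$ vertical feeders. Each is a path with two measured ends and $k$ hidden nodes, and its lines have resistances in $[1,2]$. Tie the $j$th hidden node of horizontal feeder $i$ to the $i$th hidden node of vertical feeder $j$ by a conductance $\tau g_{ij}$, with $g_{ij}\in[1,2]$. This network has maximum degree three, $M=4k$ and $E=3k^2+2k$. Let $x\in[1,2]^E$ list the resistances and the $g_{ij}$.

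**Proposition 4.** *There are absolute constants $C_1,C_2$ such that, for $\tau=k^{-C_1}$ and all $x,x'\in[1,2]^E$,*
$$\|x-x'\|_\infty\le k^{C_2}\|\bar Y(x)-\bar Y(x')\| .$$

*Proof.* For $\tau\in[0,1]$, the least eigenvalue of $Y_{22}$ is at least a constant times $k^{-2}$. Hence all partial derivatives of $\bar Y$ in $(\tau,x)$ of order at most three are bounded by $k^{O(1)}$.

Let $\Psi_\tau(x)$ list the entries of $\bar Y$ between the two ends of each feeder, and $\tau^{-1}$ times the entries between horizontal and vertical ends. The latter entries vanish at $\tau=0$. So $\Psi_\tau$ has a limit $\Psi_0$, and $\Psi_\tau-\Psi_0$ has Lipschitz constant at most $\tau k^{O(1)}$.

The list $\Psi_0$ contains minus the reciprocal of the total resistance of each feeder. For each tie, it also contains the block
$$-g_{ij}\begin{bmatrix}1-\phi_{ij}\\ \phi_{ij}\end{bmatrix}\begin{bmatrix}1-\psi_{ij}&\psi_{ij}\end{bmatrix},$$
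where $\phi_{ij}$ and $\psi_{ij}$ are the fractions of the two feeder resistances that precede the tie. The total, row and column sums of this block give $g_{ij}$, $\phi_{ij}$ and $\psi_{ij}$. Successive differences then give all resistances.

Thus $\Psi_0$ has an inverse with Lipschitz constant $k^{O(1)}$. For $C_1$ large, so does $\Psi_\tau$. Finally, $\Psi_\tau$ is obtained from $\bar Y$ by a linear map of norm $k^{O(1)}$. ∎

Here $E/M$ is of order $k$, yet the conditioning is polynomial. Contracting the feeders gives $K_{k,k}$, and $E=O(k^2)$, so the least admissible $h$ is of order $k$. Comparison with Theorem 1 shows that any valid constant satisfies $c=O((\log h)/h)$. In particular, bounded degree cannot replace the excluded minor.

## VI. Conclusions

Under Assumption 1, with $h$, $p$ and $\gamma$ fixed, reversing a Kron reduction is exponentially ill-conditioned in the number of lines per measured bus. This holds for every meter placement and all admittance magnitudes, and planar lattices show that the exponent has the right order. Exact data can determine on the order of $M^2$ lines of a planar grid. With data of relative accuracy $\varepsilon$, a planar grid can be identified only if it has $O(M\log(1/\varepsilon))$ lines.

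The constants in the proof are too conservative to size a particular meter deployment, and realistic constants for planar grids would be useful. Two other questions remain. One is the correct power of $h$. The other is which networks admit a meter placement that attains the bound.

## Appendix

*Proof of Lemma 3.* We use two published results.

- Every graph of average degree at least $C'k^2$ contains a subdivision of $K_k$, where $C'$ is an absolute constant [22].
- For every $K_h$-minor-free graph with positive edge lengths and every $L>0$, there is a random partition of the vertices into sets of diameter at most $L$ such that each ball of radius $\rho$ is split with probability $O(h\rho/L)$. Diameters are measured in the whole graph. This is [23, Theorem 3], which sharpens a theorem of Klein, Plotkin and Rao.

Let $\mathcal F$ be the compact convex set of probability distributions $\nu$ on directed simple paths of $\Gamma$ such that, for all $x,x'$, the paths from $x$ to $x'$ have total probability at most $\mu(x)\mu(x')/\beta$. Single-vertex paths are allowed. Let $l_\nu(z)$ be the probability that the path visits $z$.

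**A lower bound on $\|l_\nu\|$.** Fix $\nu\in\mathcal F$ and put $k=\lceil2C'h^4/\beta\rceil+1$. Draw $x_1,\dots,x_k$ independently from $\mu$. Given these, independently for each $i<j$, select each path $\pi$ from $x_i$ to $x_j$ with probability $\beta\nu(\pi)/(\mu(x_i)\mu(x_j))$, and no path with the remaining probability. Unconditionally, each pair receives $\pi$ with probability $\beta\nu(\pi)$, and disjoint pairs are independent.

The pairs that receive a path form a graph on $\{1,\dots,k\}$ of expected density $\beta$. With probability at least $\beta/2$, its density is at least $\beta/2$. It then contains a subdivision of $K_{h^2}$, and hence a subdivision of $K_h$ in which each edge becomes a path of at least three edges. The probability that some two disjoint pairs receive intersecting paths is at most $k^4\|l_\nu\|^2$.

Suppose $k^4\|l_\nu\|^2<\beta/2$. Then some outcome has such a subdivision and no such intersection. We extract a minor by an argument also used in [24]. For each branch vertex, let its *branch set* be the union of the paths assigned to its incident edges in the subdivision. For each subdivided edge, let its *connector* be the union of the paths assigned to its edges other than the first and last.

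All these sets are connected. The branch sets are pairwise disjoint, and so are the connectors. Each connector meets its own two branch sets and no others. This gives a $K_h$ minor of $\Gamma$, a contradiction. Hence $\|l_\nu\|^2\ge\beta/(2k^4)$.

**The weights.** If $\mathcal F$ is empty, put $\omega^0=0$. Otherwise let $l^*$ have least norm among the vectors $l_\nu$, and put $\omega^0=l^*/\|l^*\|^2$. By convexity, $\langle\omega^0,l_\nu\rangle\ge1$ for every $\nu\in\mathcal F$.

The pairs of vertices joined by a path of total $\omega^0$-weight less than one have $(\mu\times\mu)$-measure less than $\beta$. Otherwise, conditioning on these pairs and choosing such a path for each would give $\nu\in\mathcal F$ with $\langle\omega^0,l_\nu\rangle<1$. Let $\omega$ be $\omega^0$ plus a positive vector of norm one. Then $\|\omega\|\le1+k^2\sqrt{2/\beta}\le\Omega$.

**The partition.** Apply the random partition with $L=1/2$. This gives the second assertion. Two distinct vertices in the same part are joined by a path of $\omega^0$-weight less than one. Therefore
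$$\sum_P\mu(P)^2\le\beta+\sum_z\mu(z)^2\le2\beta .$$
Merge the parts of mass less than $\beta$ into groups of mass less than $2\beta$, so that at most one group has mass less than $\beta$. At most $1+1/\beta$ parts remain, and the sum of their squared masses is at most $4\beta$. Merging preserves the second assertion. ∎
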